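# Logarithmic Regret with Bounded Memory: A Tight Trade-off for Mixable Generalized Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For mixable losses, Bayesian mixtures attain logarithmic regret on every time interval, but in general they must store the whole data stream. We determine the cost of forgetting when the loss is a convex function of a linear score, as in logistic regression. For dimension $d$, horizon $T$, Lipschitz constant $L$ and any $M$ between order $d\log(LT)$ and $T$, we give an algorithm that uses $M^{O(1)}$ memory and time per round and has regret $O(d\log(LT)\log T/\log M)$ on every interval. No smoothness or curvature is assumed. We then prove that for logistic regression with norm bound $B\ge T$, every learner with $M$ bits of memory, where $d\log(BT)\le M\le T^{1/5}/8$, has regret $\Omega(d\log B\log T/\log M)$, even against a fixed comparator. Thus the optimal regret $O(d\log(BT))$ requires $T^{\Omega(1)}$ memory. For $B=T$ and fixed $d\ge3$, the optimal regret with polylogarithmic memory is $\Theta(\log^2T/\log\log T)$.

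## 1 Introduction

Mixability is the standard condition under which online prediction admits logarithmic regret (Vovk, 1998). Logistic regression illustrates its strength. Against weight vectors of norm at most $B$, a Bayesian mixture has regret $O(d\log(BT))$ (Kakade and Ng, 2004; Foster et al., 2018), whereas exp-concavity only yields $O(de^B\log T)$ (Hazan et al., 2007). Mixing in a fresh copy of the learner in every round extends the guarantee to all intervals, and hence to comparators that switch (Willems, 1996; Hazan and Seshadhri, 2009).

This approach needs growing resources for two reasons. First, it runs one learner for each starting time. Pruning reduces this number to about $kT^{1/k}$ and multiplies the regret by $k$ (György et al., 2012). Second, a single posterior generally has no small sufficient statistic, so it stores all the examples. Quadratic approximations avoid this, but their regret for logistic regression is linear in $B$ (Jézéquel et al., 2020; Agarwal et al., 2022). This leaves the following question.

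*Is logarithmic regret per switch achievable for mixable losses with polylogarithmic memory and time per round? If not, what is the best possible regret?*

**Main Contributions** The answer to the first part is no. We answer the second for generalized linear losses.

- We give an algorithm with regret $O(d\log(LT)\log T/\log M)$ on every interval, using $M^{O(1)}$ memory and time per round (Theorem 1). To our knowledge, it is the first algorithm for logistic regression whose regret, memory and time per round are all polylogarithmic in both $B$ and $T$, even without switches.
- We prove an information-theoretic lower bound for all randomized, improper learners (Theorem 2). It matches the upper bound up to a constant factor when $B\ge T$.
- The algorithm combines a sampled representation of the posterior, a prediction rule that trims its tails, and a restart scheme that carries confidence ellipsoids across restarts. The last component removes the factor $k$ that pruning would otherwise add.

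Appendix A discusses further related work.

## 2 Problem Setting

**Protocol** Let $U$ be the unit Euclidean ball of $\mathbb R^d$. In round $t\in[T]$, the learner sees $x_t\in U$ and announces a distribution $P_t$ on $[-1,1]$. The adversary, who may observe $P_t$ and the past, reveals $\varphi_t:[-1,1]\to\mathbb R$. The *mix loss* and the regret on an interval $I$ against $u\in U$ are
$$m_t=-\log\int e^{-\varphi_t}\,dP_t,\qquad \mathrm{Regret}(I,u)=\sum_{t\in I}\big(m_t-\varphi_t(\langle x_t,u\rangle)\big).$$
A bound for all intervals, multiplied by $n+1$, bounds the regret against comparators with $n$ switches.

**Assumption 1.** Every $\varphi_t$ is convex and $L$-Lipschitz, where $L\ge1$.

For the upper bound we take $\|x_t\|=1$, absorbing the norm into $\varphi_t$.

**Mixable Losses** If $\varphi_t$ is $\alpha$ times an $\alpha$-mixable loss, then by definition $P_t$ can be converted into a prediction with loss at most $m_t/\alpha$. In logistic regression, $\varphi_t(v)=\log(1+e^{-By_tv})$ with $y_t\in\{\pm1\}$, and $L=B$. The forecast $q_t(y)=\int(1+e^{-Byv})^{-1}dP_t(v)$ has log loss exactly $m_t$.

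**Resources** The upper bound counts real numbers and stored examples $(x_t,\varphi_t)$. Arithmetic and one-dimensional operations on $\varphi_t$ have unit cost. These operations are values, subgradients, root finding, and integrals of $\varphi_t$ or $e^{-\varphi_t}$ over an interval. The lower bound counts only the bits carried between rounds. It gives the learner the round index, a random seed and unlimited computation for free.

We write $\|x\|_A=\sqrt{x^\top Ax}$. All constants in $O(\cdot)$ are absolute.

## 3 Challenges and Novel Techniques

**Novelty 1: Sampling the Remainders** Sums of logistic losses have no small coresets in general (Munteanu et al., 2018), so we do not approximate the cumulative loss uniformly. We split each loss into a tangent and a nonnegative remainder. Tangents are summed exactly, while remainders are truncated and kept at random. Whenever enough remainders have been kept, a potential drops. After polynomially many drops, every comparator has had negative regret on some prefix of the run, and the learner can be discarded.

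**Novelty 2: Trimmed Predictions** Sampling fails for a remainder that vanishes except on a tiny tail of the posterior. There can be too many such remainders to store, and a Bayesian predictor that forgets them pays for them repeatedly. We therefore give weight only $1/T$ to the tails of mass $1/M$ along $x_t$. An outcome in such a tail costs about $\log T$, while it carries at least $\log M$ nats of information. Tempering the posterior by $\eta\asymp\log M/\log T$ covers the difference. The lower bound exploits the same phenomenon.

**Novelty 3: Inherited Ellipsoids** Pruning cuts an interval into $k$ pieces and pays a full regret bound on each. We instead let a retiring learner leave a confidence ellipsoid, which later learners use as a prior. The regret on a piece is then a logarithmic ratio of volumes, and these ratios telescope. Among ellipsoids of similar volume, it suffices to keep the one that depends on the shortest suffix of the data.

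## 4 Algorithm

**Parameters** Fix $\delta\in(0,1)$ and let $\Lambda=\log(2dLT/\delta)$. Let $M$ be an integer with
$$C_0d\Lambda\le M\le T,\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. Define the absolute constants
$$\theta=\frac1{60000},\qquad w=\frac{\theta^2}{12},\qquad\beta=\frac{130}{\theta^2},\qquad\lambda=\frac1{224\beta}.$$
Fix an absolute constant $\eta_0\in(0,1/\beta]$ with $(4/w)^{12\eta_0}\le1+\lambda^3/4$. Set $k=\lceil\log T/\log M\rceil$, $\eta=\eta_0/k$ and $J=2LT^2$.

**Estimates** A base learner maintains a concave function $F$ on $U$ and works in stages. At the start of a stage it freezes the density $\nu\propto e^F$, with mean $\mu$ and covariance $\Sigma$. From samples of $\nu$ it computes $\hat\mu,\hat\Sigma$ such that
$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le M^{-5},\qquad\Sigma\preceq\hat\Sigma\preceq2\Sigma.\tag{2}$$
It also keeps a vector $S$, which is zero at the start of the stage. Given $x$, it sets
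$$\sigma=\|x\|_{\hat\Sigma},\qquad c=\langle x,\hat\mu-26\hat\Sigma S\rangle,\qquad z(u)=\frac{\langle x,u\rangle-c}{\sigma}.$$
Let $f$ be the density of $z(u)$ under $\nu$. From fresh samples, the learner builds a histogram density $h$, supported in $[-M,M]$, such that
$$\mathrm{TV}(h,f)\le M^{-5}.\tag{3}$$

**Prediction** Let $z_-<z_+$ cut off $h$-mass $1/M$ on each side, and let $h_0$ be $h$ conditioned on $[z_-,z_+]$. Let $\omega$ be the equal mixture of the uniform distributions on $[-2^j,2^j]$ for $0\le j\le\lceil\log_2(3/\sigma)\rceil$, conditioned on $|c+\sigma z|\le1$. Define
$$Q_0=wh_0+(1-w)\,\mathrm{Unif}\{z_0-\theta,z_0+\theta\},\qquad Q=\Big(1-\frac1T\Big)Q_0+\frac{\omega}{T},\tag{4}$$
where $z_0$ is chosen so that $Q_0$ has mean zero. The learner announces the law of $c+\sigma z$ for $z\sim Q$.

**Remainder** After seeing $\varphi$, let $\psi(z)=\eta\varphi(c+\sigma z)$, take $g\in\partial\psi(0)$, and put
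$$b(z)=\psi(z)-\psi(0)-gz.$$
Let $\bar b$ equal $b$ on $[z_-,z_+]$ and continue along its tangents outside that interval. Then $\bar b$ is convex and $0\le\bar b\le b$. Let $\kappa$ be the Lipschitz constant of $\bar b$, and set
$$r=\mathbb E_h\min\{\bar b,1\},\qquad p=\min\{1,M^3\kappa\}\cdot\mathbf 1\{M^3\kappa\ge1/T\}.$$
The round is *regular* if $\max\{|g|,r\}\le1/\beta$, and *exceptional* otherwise.

> **Algorithm 1: Base learner with input $(a,V)$**
>
> 1. Set $F(u)=-\|u-a\|_{V^{-1}}$.
> 2. Start a stage: freeze $\nu\propto e^F$, compute $\hat\mu,\hat\Sigma$, and set $S=0$, $D=0$.
> 3. Receive $x$, predict by (4), and observe $\varphi$. Let $m$ be this learner's mix loss.
> 4. If the round is regular, let $\chi=1/p$ with probability $p$ and $\chi=0$ otherwise. Update
> $$F\leftarrow F-13g^2+\frac{\chi r}{30}-gz(\cdot)-\frac\chi2\bar b(z(\cdot)),\qquad S\leftarrow S+\frac{gx}\sigma,\qquad D\leftarrow D+\chi r.$$
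> 5. If the round is exceptional, update $F\leftarrow F+\eta m-\psi(z(\cdot))$.
> 6. If the round was regular and $\|S\|_{\hat\Sigma}^2+D<M^{-4}$, go to line 3.
> 7. The stage is complete. Halt if $3M^6$ stages are complete. Otherwise go to line 2.

The affine terms of $F$ are accumulated in place. An example is stored only if $\chi\ne0$ or the round is exceptional.

The master keeps a table of *entries* $(a,V,e)$, initially empty. The *label* $e$ is a round index, and the *class* of the entry is $\lfloor\log\det V\rfloor$. An entry *contains* $u$ if $\|u-a\|_{V^{-1}}\le1$.

> **Algorithm 2: Master, in round $t$**
>
> 1. For each level $j\in\{0,\dots,k-1\}$ with $M^j\mid t-1$, launch one base learner from every table entry and one from the default entry $(0,\mathrm{Id},t)$. Each has weight $1$ and inherits its entry's label. It is due to retire after the first round $t'\ge t$ with $M^{j+1}\mid t'$.
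> 2. Announce the weighted average $P_t$ of the active learners' distributions.
> 3. Observe $\varphi_t$ and update the learners. Multiply the weight of a learner with mix loss $m$ by $e^{m_t-m}$. Discard halted learners.
> 4. Each retiring learner computes estimates (2) for its current density $\propto e^F$, offers the entry $(\hat\mu,4M^4\hat\Sigma,\text{its label})$, and is discarded.
> 5. In each class, keep one entry with the largest label among the stored and offered entries.

### 4.1 Comparison of Guarantees

The table specializes to logistic regression.

| Method | Regret | Scope | Memory |
|---|---|---|---|
| Bayesian mixture (Foster et al., 2018) | $d\log(BT)$ | $[1,T]$ | all examples |
| The same with pruned restarts (György et al., 2012) | $kd\log(BT)$ | all intervals | all examples |
| Online Newton Step (Hazan et al., 2007) | $de^B\log T$ | $[1,T]$ | $O(d^2)$ |
| AIOLI (Jézéquel et al., 2020) | $dB\log(BT)$ | $[1,T]$ | $O(d^2)$ |
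| Algorithm 2 | $d\log(BT)\frac{\log T}{\log M}$ | all intervals | $M^{O(1)}$ |

The quadratic methods remain preferable for small $B$. We have not optimized our constants or exponents, and they are far from practical.

### 4.2 Main Results

**Theorem 1.** Suppose Assumption 1 and (1) hold. With probability at least $1-\delta$, Algorithm 2 uses $M^{O(1)}$ memory and time per round, and for all intervals $I\subseteq[T]$ and all $u\in U$,
$$\mathrm{Regret}(I,u)=O\Big(d\log\frac{2dLT}{\delta}\cdot\frac{\log T}{\log M}\Big).$$

**Theorem 2.** Let $d\ge3$, $M\ge d\log(BT)$ and $\min\{B,T\}\ge(8M)^5$. For every randomized learner for logistic regression that carries at most $M$ bits between rounds, there are a fixed sequence of examples and a comparator $u\in U$ such that
$$\mathbb E\sum_{t=1}^T\Big(-\log q_t(y_t)-\log\big(1+e^{-By_t\langle x_t,u\rangle}\big)\Big)\ge\frac{d\log B\,\log T}{1280\log(8M)}-1.$$

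**Remark 1 (Bits).** For logistic regression, the numbers that Algorithm 2 carries between rounds can be rounded to $O(\Lambda)$ bits. The estimates need only meet (2). The other stored numbers enter $F$, $S$, $D$ and the log-weights through maps with Lipschitz constants polynomial in $B$ and $T$. Rounding therefore changes these quantities by at most $T^{-7}$ per round, which the slack in Lemmas 3 and 4 absorbs.

Now take $\delta=1/T$ and clip forecasts to $[1/T,1-1/T]$. The two theorems give the following for a large absolute constant $C$. If $d\ge3$, $B\ge T$ and $(d\log B)^C\le M\le T^{1/C}$, then the minimax expected regret with $M$ bits is
$$\Theta\Big(\frac{d\log B\,\log T}{\log M}\Big),$$
both on $[1,T]$ and on the worst interval.

## 5 Analysis

We state the main lemmas and derive Theorem 1 from them. The remaining proofs are in the appendix. For a given base learner, $F_t$ denotes $F$ after round $t$. We write $Z_t=\int_Ue^{F_t}$, and $\mu_t,\Sigma_t$ for the mean and covariance of $e^{F_t}/Z_t$.

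**Good Event** Let $\mathcal N$ be a $1/(MJ)$-net of $U$ of size at most $(3MJ)^d$. Let $E_g$ be the event that (2) and (3) always hold and that, for every base learner and every prefix of its run,
$$\sum(r-2\chi r)\le3,\qquad\sum\Big(\frac\chi2\mathbf 1\{|z(u)|\le2M^2\}-1\Big)\bar b(z(u))\le1\quad\forall u\in\mathcal N.\tag{5}$$
Both sums range over regular rounds.

**Lemma 1.** We have $\Pr[E_g]\ge1-\delta$. On $E_g$, every $F_t$ is $2J$-Lipschitz, $(15J)^{-2}\mathrm{Id}\preceq\Sigma_t\preceq\mathrm{Id}$, and the table has fewer than $M$ entries. Moreover, at most $T^3$ learners are launched, and the resource bounds of Theorem 1 hold.

We assume $E_g$ for the rest of the upper bound.

**Drift Bound** The prediction rule pays for both kinds of update, so the potential $Z_t$ decreases.

**Lemma 2.** There is an absolute constant $c_1>0$ with the following properties.

(a) In a regular round, $\eta m\le\psi(0)-13g^2+r/60+2/T$.

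(b) In an exceptional round, $\mathbb E_f\,e^{3(\eta m-\psi)}\le e^{-3c_1}$.

**Lemma 3.** A complete stage multiplies $Z_t$ by at most $\exp(-M^{-5})$. An unfinished stage multiplies it by at most $2$.

**Regret of a Base Learner** A comparator whose regret never becomes very negative stays within $M^2$ standard deviations of the posterior mean.

**Lemma 4.** Consider a learner launched in round $s$ from an entry $(a,V,e)$ that contains $u\in U$. Let $R_\tau$ be its own regret against $u$ on $[s,\tau]$, and let $t$ be no later than its scheduled retirement. Suppose $\eta R_\tau\ge-M$ for every round $\tau\le t$ in which it is active. Then it has not halted by the end of round $t$, and
$$\|u-\mu_t\|_{\Sigma_t^{-1}}\le M^2,\qquad\eta R_t\le\frac12\log\frac{\det V}{\det\Sigma_t}+O(d\log M).$$
In particular, by (2), if it retires after round $t$ then the entry it offers contains $u$.

**Proof of Theorem 1.** The weight update preserves the total weight of the active learners, so no weight exceeds $T^3$. Hence, on any prefix of a learner's run, the master's loss exceeds that learner's loss by at most $3\log T$.

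Let $R^*=C_1d\Lambda/\eta$, where $C_1$ is an absolute constant chosen below. Suppose that $\mathrm{Regret}(I,u)>R^*$ for some pair $(I,u)$, and take such a pair with $I=[s,t]$ shortest. Removing a nonempty subinterval $I'$ from $I$ leaves at most two shorter intervals, so
$$\mathrm{Regret}(I',u)\ge R^*-2R^*=-R^*.$$
Thus every learner launched in $I$ satisfies $\eta R_\tau\ge-\eta(R^*+3\log T)\ge-M$ for $\tau\le t$, provided $C_0$ is large in terms of $C_1$.

Every entry with label at least $s$ that exists by round $t$ contains $u$. Indeed, default entries contain all of $U$. Any other such entry was offered by a learner launched in round $s$ or later, from an earlier entry with the same label. The claim follows from Lemma 4 by induction on time.

We now cover $I$ by consecutive learners. Learner $0$ is the level-$0$ learner launched in round $s$ from the default entry, so its input matrix is $V_0=\mathrm{Id}$. Suppose that learner $j$, whose label is at least $s$, retires after a round $t'<t$, with covariance $\Sigma^{(j)}$. Then $M^{j+1}\mid t'$. The class of its offer now holds an entry with label at least $s$. Let learner $j+1$ be the level-$(j+1)$ learner launched from that entry in round $t'+1$. Its input matrix satisfies
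$$\log\det V_{j+1}\le\log\det\Sigma^{(j)}+d\log(8M^4)+1.$$

None of these learners halts, by Lemma 4. There are at most $k$ of them, because $M^k\ge T$. Their bounds from Lemma 4 telescope. With $\Sigma_t$ the covariance of the last one,
$$\eta\,\mathrm{Regret}(I,u)\le-\frac12\log\det\Sigma_t+O(kd\log M)+3\eta k\log T=O(d\Lambda).$$
Here we used Lemma 1 and $k\log M\le2\log T$. The implied constant depends on neither $C_0$ nor $C_1$, so a large $C_1$ gives a contradiction. Finally, $R^*=O(d\Lambda\log T/\log M)$. ∎

## 6 Conclusion

For logistic regression with a large norm bound, limiting memory to $M$ multiplies the optimal regret by $\Theta(\log T/\log M)$. The same factor suffices for every convex Lipschitz loss of a linear score, on all intervals at once. Three questions remain open: the exact rate when $B=T^{o(1)}$, the extension to vector-valued scores, and whether a deterministic algorithm can attain the same time bound.

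## A Related Work

**Efficient Tracking** The launch schedule and weighting in Algorithm 2 follow Hazan and Seshadhri (2009) and György et al. (2012). Gokcesu and Gokcesu (2021) and Lu and Hazan (2022) study other schedules. These reductions limit the number of base learners, but do not reduce the memory of each one.

**Subsampling and Restarts** Sampling terms according to their influence is the idea behind sensitivity sampling (Langberg and Schulman, 2010) and online row sampling (Cohen et al., 2016). Keeping a Taylor expansion and sampling only the remainder is a known control-variate technique (Bardenet et al., 2017). Discarding a learner after it has accumulated negative regret appears in Luo et al. (2018).

**Memory Lower Bounds** Srinivas et al. (2022) and Peng and Rubinstein (2023) study memory–regret trade-offs for finitely many experts, with memory smaller than the number of experts. In Theorem 2, the memory may far exceed what is needed to store a parameter vector.

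## B Good Event

**Proof of Lemma 1.** Consider the run up to the first violation of (2) or (3).

*Regularity.* Suppose a learner's input satisfies $V\succeq J^{-2}\mathrm{Id}$. Its initial function is then $J$-Lipschitz. Since $\kappa\le2\eta\sigma L$ and $\chi\le T$, each update is $2LT$-Lipschitz. So $F_t$ is $2J$-Lipschitz. Lemma 8(a) and $d\le J$ give $\Sigma_t\succeq(15J)^{-2}\mathrm{Id}$. Also $\Sigma_t\preceq\mathrm{Id}$, because the support is $U$.

The offered matrix therefore lies between $J^{-2}\mathrm{Id}$ and $8M^4\mathrm{Id}$. By induction, this holds for all entries. There are $O(d\Lambda)<M$ classes, so at most $TkM\le T^3$ learners are launched, and at most $kM^2\le M^3$ are active at once.

*Estimates.* By Lemma 7(d), a sample within total variation $e^{-2M}$ of $\nu$ costs $M^{O(1)}$ evaluations of $F$. In isotropic coordinates, truncate the samples using Lemma 7(b) and apply Hoeffding's inequality entrywise. With $M^{O(1)}$ samples, the empirical mean and $3/2$ times the empirical covariance satisfy (2), except with probability $e^{-M}$.

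The density $f$ is unimodal and at most $\sqrt2$ (see Lemma 5). Averaging it over bins of width $M^{-6}$ changes it by $O(M^{-6})$ in $L^1$, and its mass outside $[-M,M]$ is $e^{-\Omega(M)}$. Thus $M^{O(1)}$ samples also give (3), except with probability $e^{-M}$.

*First sum in (5).* We have $r\le M\kappa$, so rounds with $p=0$ contribute at most $1$ in total. If $0<p<1$, then $\chi r\le1/M$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E e^{M(r/2-\chi r)}\le1$, conditionally on everything before $\chi$ is drawn. This also holds when $p=1$. By Ville's inequality, the rounds with $p>0$ contribute at most $2$ to every prefix, except with probability $e^{-M}$.

*Second sum in (5).* Fix $u\in\mathcal N$ and put $Y=\frac\chi2\bar b(z(u))\mathbf 1\{|z(u)|\le2M^2\}$. If $0<p<1$, then $Y\le1/M$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{MY}\le e^{M\bar b(z(u))}$. If $p\in\{0,1\}$, then $Y\le\bar b(z(u))$ surely. Ville's inequality again gives failure probability $e^{-M}$.

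A union bound over $e^{O(d\Lambda)}$ events, together with (1), shows that $\Pr[E_g]\ge1-\delta$.

*Resources.* By Lemma 5(c), a stored remainder increases $D$ by $r/p\ge1/(32M^5)$. So a stage stores $O(M)$ examples and a learner stores $O(M^7)$. Evaluating $F$, sampling and predicting therefore take $M^{O(1)}$ time. ∎

## C Drift Analysis

**Lemma 5.** The following hold in every round.

(a) We have $f\le\sqrt2$, $\mathbb E_fz^2\le2$ and $\mathbb E_{h_0}z^2\le4$. Both $f$ and $h$ give mass at least $1/4$ to each of $\{z\ge1/20\}$ and $\{z\le-1/20\}$. The support of $Q_0$ lies inside that of $f$, and its two atoms satisfy $|z|\le2\theta$.

(b) We have $f\le T\omega$.

(c) We have $\min\{\kappa,1\}\le32M^2r$. The function $G=\min\{\bar b,1\}\mathbf 1\{|z|\le M\}$ satisfies $G\le M\min\{\kappa,1\}$ and $\mathbb E_fG\ge r/2$.

*Proof.* (a) The marginal $f$ is log-concave. By (2) and $\|S\|_{\hat\Sigma}<M^{-2}$, its mean has absolute value at most $1/100$, and its standard deviation lies in $[1/\sqrt2,1]$. Lemma 7(a) gives $f\le\sqrt2$. It also shows that each of the two half-lines has $f$-mass at least $1/e-0.06\sqrt2>0.28$.

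The bounds for $h$ and $h_0$ follow from (3), since $\mathbb E_hz^2\le1.01+M^{-3}$. Moreover, $[z_-,z_+]$ contains $[-1/20,1/20]$, and $f$ has positive mass on both sides of it. Finally, $|z_0|\le2w/(1-w)\le\theta$.

(b) By Chebyshev's inequality, $f\ge1/8$ somewhere in $[-2,2]$. Unimodality gives $\min\{f(z),1/8\}(|z|-2)\le1$. Together with $f\le\sqrt2$, this yields $f(z)\le15/\max\{1,|z|\}$. The support of $f$ lies in $|z|\le3/\sigma$, and $\omega$ has $n=O(\Lambda)$ components. On that support, $\omega(z)\ge1/(4n\max\{1,|z|\})$. Hence $f\le60n\omega\le T\omega$.

(c) By symmetry, suppose that $\kappa$ is the slope at $z_+$. By (3) and $f\le\sqrt2$, the $h$-mass beyond $z_++1/(8M)$ is at least $1/(4M)$. There $\bar b\ge\kappa/(8M)$, which proves the first claim. The bound on $G$ follows from $\bar b(z)\le\kappa|z|$. As $\mathbb E_hG=r$, (3) gives $\mathbb E_fG\ge r-32M^3r\cdot M^{-5}\ge r/2$. ∎

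**Proof of Lemma 2(a).** Since $\beta\le1/\eta$, the power mean inequality gives
$$\eta m\le\frac2T+\psi(0)-\frac1\beta\log\mathbb E_{Q_0}e^{-\gamma z-\beta b},\qquad\gamma=\beta g\in[-1,1].\tag{6}$$

Lemma 5(a) implies $r\ge\frac14\min\{b(\pm1/20),1\}$, so $b(\pm1/20)\le4r$. By convexity, $b\le160\theta r$ at the two atoms. There,
$$e^{-\gamma z-\beta b}\ge e^{-\gamma z}(1-\beta b)\ge1-\gamma z+\frac{\gamma^2z^2}3-480\theta\beta r.$$

On the support of $h_0$ we use
$$e^{-\gamma z-\beta b}\ge1-\gamma z-\frac{\gamma^2z^2}4-\min\{\beta b,2\}.$$
For $\beta b\le2$ this follows from $e^{-y}\ge1-y$. Otherwise the right side is $-(1+\gamma z/2)^2\le0$. Also, $\mathbb E_{h_0}\min\{\beta b,2\}\le2\beta r$.

The linear terms cancel because $Q_0$ has mean zero. Hence
$$\mathbb E_{Q_0}e^{-\gamma z-\beta b}\ge1+\gamma^2\Big(\frac{(1-w)\theta^2}3-w\Big)-(480\theta+2w)\beta r\ge1+a_1-a_2,$$
where $a_1=\gamma^2\theta^2/5\le1$ and $a_2=500\theta\beta r\le1/2$. In this range, $\log(1+a_1-a_2)\ge a_1/2-2a_2$. Substituting into (6) proves the claim, since $\beta\theta^2/10=13$ and $1000\theta=1/60$. ∎

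**Proof of Lemma 2(b).** Write $N_j=\mathbb E_fe^{-j\psi}$ and $X=e^{-3\psi}/N_3$. Then $\mathbb E_fX=1$ and $N_6/N_3^2=1+\mathrm{Var}_fX$.

*Step 1: $\mathrm{Var}_fX>\lambda^3$.* Suppose otherwise. Then $|X-1|\le\lambda$ on a set $\Omega$ of $f$-mass at least $1-\lambda$, and $\psi$ varies by at most $\lambda$ on $\Omega$. By symmetry, assume $g\ge0$.

Split $[0,\infty)$ into three intervals of equal $f$-mass, each at least $1/12$. Choose positive $z_1,z_2\in\Omega$ in the first and third intervals. Lemma 5(a) gives $z_2-z_1\ge1/20$ and $z_1\le4$. By convexity,
$$g\le\frac{\psi(z_1)-\psi(0)}{z_1}\le\frac{\psi(z_2)-\psi(z_1)}{z_2-z_1}\le20\lambda.$$
It follows that $b(z)\le81\lambda+20\lambda|z|$ on $\Omega$, so $\mathbb E_f\min\{b,1\}\le112\lambda$. Lemma 5(c) now gives $r\le224\lambda=1/\beta$. The round is therefore regular, a contradiction.

*Step 2: Change of measure.* Let $A=\{z\in[z_-,z_+]:h(z)\ge f(z)/2\}$. By (3), its complement has $f$-mass at most $3/M$. Put $q=w/4$ on $A$ and $q=T^{-2}$ elsewhere. By (4) and Lemma 5(b), $Q\ge qf$ as measures. Hölder's inequality, with $q\le1$ and $6\eta\le1/2$, gives
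$$N_6\le\big(\mathbb E_f\,qe^{-\psi/\eta}\big)^{6\eta}\big(\mathbb E_f\,q^{-6\eta/(1-6\eta)}\big)^{1-6\eta}\le e^{-6\eta m}\,\mathbb E_f\,q^{-12\eta}.$$
Since $T^{24\eta}\le M^{24\eta_0}\le\sqrt M$,
$$\mathbb E_f\,q^{-12\eta}\le(4/w)^{12\eta_0}+3/\sqrt M\le1+\lambda^3/2.$$
Combining the two steps gives $(e^{3\eta m}N_3)^2\le(1+\lambda^3/2)/(1+\lambda^3)$, an absolute constant below $1$. ∎

**Proof of Lemma 3.** Consider a stage or a prefix of one. Let $S$ and $D$ be the final values, and write $\|\cdot\|$ for $\|\cdot\|_{\hat\Sigma}$.

A regular round adds $v=gx/\sigma$ to the previous vector $S'$. It satisfies $\|v\|=|g|$ and $gz(u)=\langle v,u-\hat\mu\rangle+26\langle v,\hat\Sigma S'\rangle$. The regular rounds therefore change $F(u)$ in total by
$$-13\|S\|^2+\frac D{30}-\langle S,u-\hat\mu\rangle-H(u),\qquad H(u)=\sum\frac\chi2\bar b(z(u)).$$

*Linear term.* We have $\|S\|\le M^{-2}+1/\beta\le1/12$. Lemma 7(b) and (2) give
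$$\big(\mathbb E_\nu e^{-3\langle S,u-\hat\mu\rangle}\big)^{1/3}\le\exp\big(12\|S\|^2+M^{-5}\big).$$

*Remainders.* Let $H'(u)=\sum\frac\chi2G(z(u))\le H(u)$. By Lemma 5(c), $\mathbb E_\nu H'\ge D/4$, and each summand is at most $\min\{1/2,\,16M^3\chi r\}$. Before the last round, $D$ was below $M^{-4}$. Thus $H'\le1/2+16/M\le1$, and
$$\mathbb E_\nu e^{-3H}\le1-(1-e^{-3})\,\mathbb E_\nu H'\le e^{-D/5}.$$

Only the last round can be exceptional. Apply Hölder's inequality with three equal exponents to the linear term, the remainders and that round. By Lemma 2(b), $Z_t$ is multiplied by at most
$$\exp\Big(M^{-5}-\|S\|^2-\frac D{30}-c_1\mathbf 1\{\text{the last round is exceptional}\}\Big).$$
Both claims follow from the stopping rule in line 6, since $M$ is large. ∎

## D Detailed Proofs for the Analysis

**Proof of Lemma 4.** Initially $F\le0$, so $Z_{s-1}\le\mathrm{vol}(U)$. Let $n_\tau$ be the number of stages completed by the end of round $\tau$. Lemma 3, Lemma 8(a) and (1) give
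$$\max_UF_\tau\le\log2+1+d\log(4J)-n_\tau M^{-5}\le M-6-n_\tau M^{-5}.\tag{7}$$

We show by induction on $\tau\ge s-1$ that
$$F_\tau(u)\ge\eta R_\tau-6.\tag{8}$$
Inequality (8) implies $F_\tau(u)\ge-M-6$. Together with (7), this has two consequences:

- We have $n_\tau\le2M^6$, so the learner has not halted.
- We have $F_\tau(u)\ge\max_UF_\tau-2M$, so Lemma 8(b) gives $\|u-\mu_\tau\|_{\Sigma_\tau^{-1}}\le12\sqrt d\,M\le M^2$.

The base case holds because $F_{s-1}(u)\ge-1$. Suppose (8) holds before round $\tau$. Every density frozen so far comes from an earlier time, so $|z(u)|\le M^2+1$ in all rounds up to $\tau$.

Let $u'\in\mathcal N$ be nearest to $u$. Since $\sigma\ge1/(15J)$, we have $|z(u')|\le2M^2$ in these rounds. The function $\sum(\chi/2-1)\bar b(z(\cdot))$ is $J$-Lipschitz. By (5), its value at $u$ is therefore at most $2$.

In an exceptional round, the increment of $\eta R_\tau-F_\tau(u)$ is zero. In a regular round, Lemma 2(a) and $\bar b\le b$ bound it by
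$$\frac2T+\frac{r-2\chi r}{60}+\Big(\frac\chi2-1\Big)\bar b(z(u)).$$
By (5), these increments sum to at most $5$. This proves (8).

Finally, $Z_t\le2Z_{s-1}\le2\,d!\,\mathrm{vol}(U)\sqrt{\det V}$, by integrating $e^{F_{s-1}}$ over $\mathbb R^d$. Lemma 7(c) gives $e^{F_t(u)}/Z_t\le2^{8d}d^{d/2}/\sqrt{\det\Sigma_t}$. Combining these bounds with (8) proves the regret bound. ∎

## E Lower Bound

We first show that a learner who cannot remember which candidates have been eliminated pays heavily to identify one candidate out of $N$.

Let $N=4(M+1)$, let $n>N$ be even, and fix feature vectors $x(1),\dots,x(N)$. A *phase* has $n$ rounds and is generated as follows.

1. Draw a uniform subset $A\subset[N]$ of size $N/2$, a uniform $i^*\notin A$, and an independent uniform $\rho\in[n]$.
2. In each round before $\rho$, present $(x(i),-1)$ for a fresh uniform $i\in A$.
3. From round $\rho$ on, present $(x(i^*),+1)$.

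**Lemma 6.** From any initial state, a deterministic learner with $M$ bits has expected log loss at least $\frac1{16}\log(n/N)$ in a phase.

*Proof.* Put $\epsilon=\sqrt{N/n}$ and fix $l\le n/2$. Consider the state reached after $l-1$ negative examples. Let $\Gamma$ be the set of indices $i$ for which this state, in round $l$, gives the label $+1$ probability at least $\epsilon$ on $x(i)$.

There are at most $2^M$ possibilities for $\Gamma$, and they are fixed before $A$ is drawn. A fixed set of size at least $N/4$ misses $A$ with probability at most $2^{-N/4}=2^{-M-1}$. So with probability at least $1/2$, either $\Gamma$ meets $A$ or $|\Gamma|<N/4$.

Given $(A,\Gamma)$, the variables $\rho$ and $i^*$ are still independent and uniform.

- Suppose $\Gamma$ meets $A$. Round $l$ is negative with probability at least $1/2$. Its expected loss is at least $\frac12\cdot\frac2N\cdot\epsilon=\frac1{n\epsilon}$.
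- Suppose $|\Gamma|<N/4$. With probability at least $\frac1{2n}$, we have $\rho=l$ and $i^*\notin\Gamma$. The expected loss is at least $\frac{\log(1/\epsilon)}{2n}$.

The first bound is at least the second. So round $l$ has expected loss at least $\log(1/\epsilon)/(4n)$. Summing over $l\le n/2$ proves the lemma. ∎

**Proof of Theorem 2.** Set
$$d'=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad K=\Big\lfloor\frac{\log B}{5\log N}\Big\rfloor,\qquad n=2\Big\lfloor\frac T{2d'K}\Big\rfloor,\qquad\alpha=N^{-2}.$$
Since $N\le8M$, the hypotheses give $K\ge1$, $d'K\le M$ and $n/N\ge T/(16M^2)\ge\sqrt T$. Let $v_1,\dots,v_N$ be equally spaced on the unit circle. For $i\ne i'$, we have $\langle v_i,v_{i'}\rangle\le\cos(2\pi/N)\le1-8\alpha$.

*Construction.* Reserve the last coordinate of $\mathbb R^d$ and choose $d'$ disjoint coordinate planes among the others. In each plane, run $K$ phases with fresh randomness. Let $i_j$ be the positive index of phase $j$ in that plane, and put $a_j=\sum_{l\le j}\alpha^lv_{i_l}$.

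In phase $j$, the vector $2x(i)$ equals $v_i$ on the current plane, has last coordinate
$$-\langle v_i,a_{j-1}\rangle-\alpha^j(1-4\alpha),$$
and is zero elsewhere. Thus $\|x(i)\|\le1$. Any leftover rounds repeat the last example.

*The comparator.* Let $\sqrt d\,u$ equal the final vector $a_K$ of each plane on that plane, have last coordinate $1$, and be zero elsewhere. Then $u\in U$. In phase $j$,
$$2\sqrt d\,\langle x(i),u\rangle=\alpha^j\big(\langle v_i,v_{i_j}\rangle-1+4\alpha\big)+\langle v_i,a_K-a_j\rangle.$$
The last term has absolute value at most $2\alpha^{j+1}$. So the expression is at least $2\alpha^{j+1}$ if $i=i_j$, and at most $-2\alpha^{j+1}$ otherwise.

We have $B\ge N^{5K}\ge N^{2K+3}$ and $N\ge\sqrt d\log T$. Hence every example satisfies
$$By_t\langle x_t,u\rangle\ge\frac{B\alpha^{K+1}}{\sqrt d}\ge\log T,$$
and the total loss of $u$ is at most $1$.

*The learner.* Apply Lemma 6 to each phase, conditionally on the seed and the earlier phases. The expected total loss is at least
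$$\frac{d'K}{16}\log\frac nN\ge\frac d4\cdot\frac{\log B}{10\log(8M)}\cdot\frac{\log T}{32}.$$
The sequence is independent of the seed, so some fixed sequence attains this bound in expectation over the seed. ∎

## F Auxiliary Lemmas

**Lemma 7** (Lovász and Vempala, 2007, Section 5, for (a)–(c); 2006, for (d)). Let $X\in\mathbb R^n$ have a log-concave density with mean zero and identity covariance.

(a) If $n=1$, the density is at most $1$ and $\Pr[X\ge0]\ge1/e$.

(b) For all $y\ge0$, $\Pr[\|X\|\ge y\sqrt n]\le e^{1-y}$. For $n=1$, integration gives $\mathbb E|X|^j\le e\,j!$, and hence $\mathbb Ee^{yX}\le e^{4y^2}$ for $|y|\le1/4$.

(c) The density is at most $2^{8n}n^{n/2}$.

(d) Let $F$ be concave and $K$-Lipschitz on $U$, with $K\ge2$. Log-concave rounding and sampling produce a point within total variation $\epsilon$ of the density $\propto e^F$, using $\mathrm{poly}(d,\log K,\log(1/\epsilon))$ arithmetic operations and evaluations of $F$.

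**Lemma 8.** Let $F$ be concave and $K$-Lipschitz on $U$, with $K\ge1$. Let $\nu=e^F/Z$ be the corresponding density, with mean $\mu$ and covariance $\Sigma$.

(a) We have $\max_UF\le\log(Z/\mathrm{vol}(U))+1+d\log(2K)$ and $\Sigma\succeq\mathrm{Id}/(24(K+d)^2)$.

(b) If $y\ge4d$ and $F(u)\ge\max_UF-y$, then $\|u-\mu\|_{\Sigma^{-1}}\le6\sqrt d\,y$.

*Proof.* Let $u_0$ maximize $F$.

(a) On the set $u_0+(U-u_0)/(2K)\subseteq U$, we have $F\ge F(u_0)-1$. This gives the first claim.

For the second, fix a unit vector $v$ and put $\epsilon=1/(2(K+d))$. The two maps $u\mapsto(1-\epsilon)u\pm\epsilon v$ send $U$ into itself and move points by at most $2\epsilon$. The image of $\nu$ under either map has density at most $(1-\epsilon)^{-d}e^{2K\epsilon}\nu\le6\nu$. Therefore
$$\mathbb E_\nu\big(\langle v,(1-\epsilon)u-\mu\rangle\pm\epsilon\big)^2\le6\,v^\top\Sigma v.$$
Averaging over the two signs gives $\epsilon^2\le6v^\top\Sigma v$.

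(b) Change coordinates so that $\nu$ is isotropic, and let $A=\{\nu\ge e^{-y}\nu(u_0)\}$, a compact convex set. Integrating $\sqrt{\nu(u)\nu(u_0)}\le\nu((u+u_0)/2)$ gives
$$\nu(A^c)\le e^{-y/2}\int\sqrt{\nu(u)\nu(u_0)}\,du\le2^de^{-y/2}\le\frac12.$$
Let $u_1\in A$ have maximal norm $R$. The set $\frac23u_1+\frac13A$ lies in $A$, so its mass is at least $3^{-d}e^{-y}/2$. All of its points have norm at least $R/3$. By Lemma 7(b),
$$R\le3\sqrt d\,(1+y+d\log3+\log2)\le6\sqrt d\,y.\qquad∎$$
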